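# Optimal real-time estimation of time-varying parameters in nonlinear models with an unknown law of motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real-time estimation of time-varying parameters in nonlinear time series models with a smooth, correctly specified conditional density and non-singular, locally stationary information. The loss is information-weighted squared error, summed over dates. We construct one estimator with two optimality properties. First, let the parameter path be drawn, independently of the model's shocks, from a slowly moving process with finite variance and locally stationary increments of some order. The estimator then agrees to first order with the optimal filter that knows the law of this process. Random walks, regime switching, random breaks, fractional processes and diffusions are covered. Second, the estimator is asymptotically minimax, including the constant, over every ball $\|\theta^{(m)}\|_q\le A$ of interior paths, for all integers $m\ge1$ and all $1\le q\le\infty$. We compute the constant for $q=2$ and stationary covariates. Local polynomial estimators with non-random bandwidths can be worse by an arbitrarily large factor. The conditions are verified for threshold autoregressions, ARCH models and Poisson autoregressions with exogenous covariates.

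## 1 Introduction

Parameter instability is common in economic time series (Stock and Watson, 1996), and there are two standard responses to it. One specifies a law of motion for the parameters, such as a random walk or a Markov chain (Hamilton, 1989), and computes the corresponding filter. This is optimal if the law is right. The other leaves the motion unspecified and fits the model locally in time.

Kristensen and Lee (2019) motivate the second approach by the risk of misspecifying the first. They derive the bias and variance of local polynomial estimators in general nonlinear models, and they stress the end of the sample, where only past data are available. This leaves open how much precision one must give up by not modelling the motion.

We show that, to first order and on average over dates, none need be given up. We work in smooth, correctly specified models with non-singular, locally stationary information. We construct a single real-time estimator that is told neither the type nor the speed of the time variation.

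- If the path is exogenous, moves slowly, and has locally stationary increments with finite variance, the estimator reproduces the filter based on the true law of motion (Theorem 2). That law need not be Gaussian, Markov or parametric.
- If the path is deterministic and stays in the interior of the parameter space, the estimator is exactly asymptotically minimax over every ball $\|\theta^{(m)}\|_q\le A$ (Theorem 3). These balls include the smooth curves for which local polynomials are designed, and paths of bounded variation with any number of breaks.

On each block of dates we write the path as a polynomial plus a residual. A local polynomial estimator ignores the residual, which becomes its bias. We learn the law of the residuals from earlier blocks, through a mixture of density forecasts. Theorem 1 then converts density forecasts into parameter estimates with no loss in the constant. It allows the log-likelihood to be non-concave and the information in a single observation to be singular.

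Two lines of work are closest to ours. Müller and Petalas (2010) obtain efficient path estimators in general likelihood models, for a given law of motion and total variation of the parameter of order $n^{-1/2}$. Weissman et al. (2007) and Moon and Weissman (2008) construct filters that do not know the law of the signal, for a finite-valued signal observed through a known memoryless channel. Here the signal is continuous-valued and non-stationary, its time scale is unknown, and it is observed through a dynamic model.

For deterministic paths, optimal real-time rates are available, sometimes up to logarithms; see Giraud, Roueff and Sanchez-Perez (2015), Baby and Wang (2019) and Brock and Nagler (2026). We are not aware of exact adaptive real-time results for nonlinear time series.

Several of our tools are borrowed. In Gaussian white noise, the link between filtering error and relative entropy is due to Duncan (1970) and Weissman (2010), and No and Weissman (2014) use it for minimax filtering. Our bounds for mixtures follow Ryabko (1988) and Barron (1998). The permutation argument comes from compound decision theory (Robbins, 1951), which Zhang (2005) used for exact adaptation in Gaussian sequence models. Centring the score at the true path, so that it is a martingale difference, is taken from Kristensen and Lee (2019).

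Our results concern loss summed over dates, and we do not treat confidence sets. The estimator is a countable mixture, and we make no claim about its computational cost or its small-sample behaviour.

Section 2 introduces the model and the estimator. Section 3 contains the asymptotic theory, and Section 4 applies it. Proofs are in the Appendix.

## 2 Framework

We observe $Z_t=(Y_t,X_t)$, $t=1,\dots,n$, with fixed initial values and natural filtration $\mathcal F_t$. Dependence on $n$ is often suppressed. The set $\Theta\subset\mathbb R^d$ is compact and convex with non-empty interior. A *path* is an element $\theta=(\theta_1,\dots,\theta_n)$ of $\Theta^n$.

Under $P_\theta$, the conditional density of $Y_t$ given $\mathcal F_{t-1}$ is $p_t(y;\theta_t)>0$, with respect to a fixed measure. The family $p_t(\cdot;\vartheta)$ is a known function of the past. The conditional law of $X_t$ given $(\mathcal F_{t-1},Y_t)$ is unknown and does not depend on $\theta$. We write $\ell_t=\log p_t$ and let $I_t(\vartheta)$ be the conditional Fisher information.

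Our examples are those of Kristensen and Lee (2019). In each, $\lambda_t=\theta_t^\top\tilde X_t$, and the $\varepsilon_t$ are i.i.d. standard normal.

**Example 1 (TAR-X).** $Y_t=\lambda_t+\varepsilon_t$, where $\tilde X_t$ contains $1$, $X_{t-1}$, and the positive and negative parts of finitely many lags $Y_{t-i}$. The two parts have coefficients $\alpha_{1i}$ and $\alpha_{2i}$.

**Example 2 (ARCH-X).** $Y_t=\lambda_t\varepsilon_t^2$, where $\tilde X_t$ contains $1$, $X_{t-1}$, and finitely many lags $Y_{t-i}$ with coefficients $\alpha_i$.

**Example 3 (PARX).** $Y_t\mid\mathcal F_{t-1}\sim\mathrm{Poisson}(\lambda_t)$, with $\tilde X_t$ as in Example 2.

A *real-time estimator* is a sequence $\check\theta$ with $\check\theta_t$ measurable with respect to $\mathcal F_t$. Ours is built from a distribution $Q_n$ on paths, which we now define.

Given integers $\nu\ge m\ge1$, cut the dates into $k=\lceil n/\nu\rceil$ *blocks* of length $\nu$. The last block may extend past $n$. Given an integer $J$, block $i$ belongs to *segment* $\lceil Ji/k\rceil$.

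A block of parameter values is a vector in $(\mathbb R^d)^\nu$, with Euclidean norm $\|\cdot\|$. Let $\mathcal P$ be the subspace of polynomials in time of degree less than $m$, identified with $\mathbb R^{md}$ through an orthonormal basis. Let $\mathsf R$ be the projection on $\mathcal P^\perp$, and let $\mathsf S$ continue a polynomial to the next block.

A *shape* is a left-continuous step function $a:(0,1]\to\mathbb Q^d$ with finitely many rational break points. Its block version is
$$a^\nu=\mathsf R\big(\nu^{-1/2}a(s/\nu)\big)_{s=1}^\nu .$$
We fix a law $\Upsilon$ on shapes. It selects $r\ge1$ with probability $2^{-r}$. It then draws uniformly from the shapes that have integer coordinates bounded by $r^3$ and at most $r^2$ break points, all multiples of $r^{-6}$.

A *specification* consists of $m$, $J$, a finite-state Markov chain of finite order with rational probabilities, and one map from states to shapes for each segment. There are countably many specifications. Give them positive weights that sum to one and do not depend on $n$. A path from $Q_n$ is generated as follows.

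1. Draw a specification, and draw $\nu$ uniformly from $\{m,\dots,m+n-1\}$.
2. Set $c_0=0$ and $c_i=\mathsf Sc_{i-1}+z_i$. The $z_i\in\mathbb Z^{md}$ are i.i.d., with probabilities proportional to $(1+\|z\|)^{-md-1}$.
3. Run the chain for $k$ steps. Let $a_i$ be the shape assigned to the $i$th state by the map of its segment.
4. Independently for each block, with probability $1/2$, overwrite $a_i$ by a draw from $\Upsilon$.
5. Let block $i$ be $c_i+a_i^\nu$, with the value at each date projected on $\Theta$.

Any law $Q$ on $\Theta^n$ yields the density forecasts
$$\hat p_t(y)=\frac{\int p_t(y;\theta_t)\prod_{s<t}p_s(Y_s;\theta_s)\,dQ(\theta)}{\int\prod_{s<t}p_s(Y_s;\theta_s)\,dQ(\theta)}.$$
We fit the model to the last $B$ of these forecasts. Let $\tilde\theta_t\in\Theta$ be a crude real-time estimator, such as maximum likelihood on the last $B$ observations. Put $U_t=\{\vartheta\in\Theta:|\vartheta-\tilde\theta_t|\le\rho\}$. For $t\ge B$, define
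$$\hat\theta^Q_t\in\arg\min_{\vartheta\in U_t}K_t(\vartheta),\qquad K_t(\vartheta)=\frac1B\sum_{s=t-B+1}^t\mathrm{KL}\big(p_s(\vartheta)\,\|\,\hat p_s\big).\tag{1}$$
Earlier values are arbitrary points of $\Theta$. Our estimator is $\hat\theta=\hat\theta^{Q_n}$. The sequences $B$ and $\rho$ come from Assumption 2 below and do not depend on how the parameters move.

## 3 Asymptotic theory

We impose two conditions on the model.

**Assumption 1.** The function $\vartheta\mapsto\ell_t(y;\vartheta)$ is three times continuously differentiable on a bounded, open, convex set $\Theta^+\supset\Theta$. Put $\Lambda_t(y)=1+\sup_{\Theta^+}\max_{1\le j\le3}|\partial_\vartheta^j\ell_t(y;\vartheta)|$. There are $\mathcal F_{t-1}$-measurable $M_t$ such that
$$\sup_{\vartheta\in\Theta^+}\int\Lambda_t^5\,p_t(\vartheta)\le M_t,\qquad \sup_{n,t,\theta}E_\theta M_t^r<\infty\quad\text{for all }r.$$

**Assumption 2.** There are integers $B\to\infty$ with $B=n^{o(1)}$, numbers $\rho\to0$, a constant $C$, and a continuous positive definite matrix function $H$ on $\Theta\times[0,1]$ with the following property. Whenever $\theta_s=\vartheta$ for $t-B<s\le t$, the event
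$$\mathcal G_t(\vartheta)=\Big\{|\tilde\theta_t-\vartheta|\le\rho,\quad \Big|\frac1B\sum_{s=t-B+1}^tI_s(\vartheta)-H(\vartheta,t/n)\Big|\le\rho,\quad\frac1B\sum_{s=t-B+1}^tM_s\le C\Big\}$$
has $P_\theta$-probability at least $1-C/n$.

Assumption 1 requires smoothness in the parameter only, so discrete-valued data are allowed. Assumption 2 is our form of local stationarity. On a short window with a constant parameter, the model must be identified and obey a law of large numbers. The second argument of $H$ lets the law of the covariates change over time. The estimator does not use $H$.

The risk of a real-time estimator is
$$R_n(\check\theta,\theta)=E_\theta\sum_{t=1}^n(\check\theta_t-\theta_t)^\top H(\theta_t,t/n)(\check\theta_t-\theta_t).$$
For a law $\Pi$ on paths, write $P_\Pi=\int P_\theta\,d\Pi$, and let $\mathcal I(\Pi)=\int\mathrm{KL}(P_\theta\|P_\Pi)\,d\Pi$ be the mutual information between the path and the data. Put $V(\theta)=\sum_{t=2}^n|\theta_t-\theta_{t-1}|^2$.

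**Theorem 1.** *Let Assumptions 1–2 hold. There are $\epsilon_n\to0$ and, for each $\eta>0$, a constant $C_\eta$ such that for all $Q$, $\Pi$, $\theta$ and all real-time estimators $\check\theta$,*
$$R_n(\hat\theta^Q,\theta)\le(2+\epsilon_n)\,\mathrm{KL}(P_\theta\|P_Q)+C_\eta n^\eta\{1+V(\theta)\},\tag{2}$$
$$\int R_n(\check\theta,\theta)\,d\Pi\ge(2-\epsilon_n)\,\mathcal I(\Pi)-C_\eta n^\eta\Big\{1+\int V\,d\Pi\Big\}.\tag{3}$$

The leading constants in the two bounds agree. It therefore suffices to show that the single mixture $Q_n$ predicts as well as any competitor.

### 3.1 Random parameter paths

Consider a sequence $x=(x_t)_{t\ge1}$ in $\mathbb R^d$ with blocks $x^{(i)}$. Let $w_i=\mathsf Rx^{(i)}$ be the residual on block $i$. Its rescaled version is $\bar w_i(v)=\sqrt\nu\,w_{i,\lceil\nu v\rceil}$, an element of $L^2=L^2((0,1];\mathbb R^d)$. Let $\omega_i$ be the norm of the residual when one polynomial of degree less than $m$ is fitted to blocks $i-1$ and $i$ together.

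**Definition 1.** Let $\tau=\tau_n\to\infty$ be integers and put $N=n/\tau$. Random sequences $x_n$ have *locally stationary increments on the scale $\tau$* if the following hold for some $m\ge1$, $\gamma>0$ and $C$.

(i) $N\ge n^\gamma$, $E|x_{n,1}|^2\le C$, and $E\sum_{t=2}^n|x_{n,t}-x_{n,t-1}|^2\le CNn^{-\gamma}$.

(ii) For every integer $L\ge2$, blocks of length $\nu=L\tau$ satisfy $\limsup_n k^{-1}\sum_{i=2}^kE\omega_i^2\le L^C$.

(iii) For every such $L$ and every $\epsilon>0$, there are integers $J,\bar r$ and a stationary sequence $(W_i^1,\dots,W_i^{\bar r})_{i\ge1}$ in $(L^2)^{\bar r}$ such that
$$\limsup_n\frac1kE\sum_{j=1}^J\ \min_{r\le\bar r}\sum_{i\in\text{segment }j}\|\bar w_i-W_i^r\|^2\le\epsilon .$$
The sequence has finite second moments and is defined on the same space as $x_n$. Its law does not depend on $n$.

Over $\tau$ dates, the path departs from a polynomial by about $\tau^{-1/2}$, which is the sampling error of $\tau$ observations. Thus $\tau$ is the order of the ideal window length, and $N$ is the natural order of the risk. Part (i) says that the path moves slowly. Part (iii) applies the idea of local stationarity to the residuals of the path. It imposes no mixing, ergodicity or distributional form.

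Let $\theta_t$ be the projection of $x_{n,t}$ on $\Theta$, and let $\Pi_n$ be the law of $\theta$. Given the path, the data are drawn from $P_\theta$. An observer who knows $\Pi_n$ would use the filter $\theta^\Pi_t=E[\theta_t\mid\mathcal F_t]$.

**Theorem 2.** *Let Assumptions 1–2 hold, and let $x_n$ have locally stationary increments on the scale $\tau$. Then $\mathcal I(\Pi_n)=O(N)$, $\mathrm{KL}(P_{\Pi_n}\|P_{Q_n})=o(N)$, and*
$$\sum_{t=1}^nE|\hat\theta_t-\theta_t^\Pi|^2=o(N).\tag{4}$$
*Moreover,*
$$\int R_n(\hat\theta,\theta)\,d\Pi_n=\inf_{\check\theta}\int R_n(\check\theta,\theta)\,d\Pi_n+o(N)=2\mathcal I(\Pi_n)+o(N).\tag{5}$$

By (4), each coordinate of $\hat\theta$ also has minimal unweighted squared error, up to $o(N)$. When the optimal risk has exact order $N$, the ratio of our risk to it tends to one. Section 4.1 verifies this for the usual laws of motion.

### 3.2 Smoothness classes

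Let $\Theta_0$ be a compact convex subset of the interior of $\Theta$, itself with non-empty interior. Let $\mathcal W(m,q,A)$ be the set of curves $\theta:[0,1]\to\Theta_0$ such that $\theta^{(m-1)}$ is absolutely continuous and $\|\theta^{(m)}\|_{L^q}\le A$. We identify a curve with the path $\theta_t=\theta(t/n)$. The minimax risk is
$$R_n^*=\inf_{\check\theta}\sup_{\theta\in\mathcal W(m,q,A)}R_n(\check\theta,\theta).$$
The competing estimators may use $m$, $q$, $A$, $\Theta_0$ and the law of the covariates.

**Theorem 3.** *Let Assumptions 1–2 hold. For every integer $m\ge1$, every $1\le q\le\infty$ and every $A>0$, we have $R_n^*\asymp n^{1/(2m+1)}$ and*
$$\sup_{\theta\in\mathcal W(m,q,A)}R_n(\hat\theta,\theta)=\{1+o(1)\}R_n^*.$$

The case $m=q=1$ contains every path in $\Theta_0^n$ with total variation at most $A$. Summing over dates is essential here. At a single date, even the rate cannot be attained simultaneously over different smoothness classes (Lepski, 1990).

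**Theorem 4.** *Let Assumptions 1–2 hold with $H(\vartheta,u)=H(\vartheta)$, and put $T=\max_{\vartheta\in\Theta_0}\operatorname{tr}\{H(\vartheta)^{1/(2m)}\}$. For $q=2$,*
$$R_n^*\sim\big\{(2m+1)A^2n\big\}^{\frac1{2m+1}}\Big(\frac{2mT}{\pi}\Big)^{\frac{2m}{2m+1}}.$$

The formula comes from Gaussian water-filling. Related calculations for Gaussian shift models appear in Golubev and Pinsker (1983) and Xu and Liang (2010). In the Gaussian location model, it exceeds the two-sided constant of Pinsker (1980) by the factor $(2m+2)^{2m/(2m+1)}$. For $m=2$, not seeing future data therefore multiplies the minimax risk by about $4.2$.

## 4 Applications

We first give primitive conditions on the law of motion and then on the model.

### 4.1 Laws of motion

All processes below are jointly measurable.

**Lemma 1.** *Each of the following has locally stationary increments.*

*(a) $x_{n,t}=f(t/n)+\tau^{-1/2}\xi(t/\tau)$, where $f$ is infinitely differentiable and $n^\gamma\le\tau\le n^{1-\gamma}$ for some $\gamma>0$. The process $\xi$ has stationary increments, $E|\xi(0)|^2<\infty$, and $E|\xi(h)-\xi(0)|^2\le Ch^\gamma$ for $h\le1$.*

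*(b) $x_{n,t}=x_0+\xi(t/n)$, where $\xi$ is the $r$-fold integral, $r\ge0$, of a self-similar process of index $h\in(0,1)$ with stationary increments and finite variance. Here $\tau=\lceil n^{2s/(2s+1)}\rceil$ with $s=r+h$.*

*(c) $x_{n,t}=x_0+\int_0^{t/n}\mathsf b\,du+\int_0^{t/n}\Sigma\,d\mathbb B$, where $\mathbb B$ is a Brownian motion, $\mathsf b$ and $\Sigma$ are bounded and adapted, and $\Sigma$ is continuous. Here $\tau=\lceil\sqrt n\rceil$.*

**Corollary 1.** *Let Assumptions 1–2 hold, and let $f(0)$ or $x_0$ be interior to $\Theta$. The ratio of the Bayes risk of $\hat\theta$ to the optimal Bayes risk tends to one in each of these cases:*

- *(a), with $\xi$ a non-constant, stationary, irreducible finite-state Markov chain;*
- *(a), with $\xi$ a non-zero, centred, square-integrable Lévy process and $\tau\ge\sqrt n$;*
- *(b), with a fractional Brownian motion as the self-similar process;*
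- *(c), with $\Sigma(0)$ non-random and non-zero.*

The Lévy case contains both random walks and compound Poisson breaks.

### 4.2 Specific examples

**Assumption 3.** $X_t=X_t(t/n)$, where $X_t(u)=G(u;\eta_t,\eta_{t-1},\dots)$ and the $\eta_t$ are i.i.d. and independent of the model's shocks. All moments of $X_t(u)$ are bounded in $u$, and $u\mapsto X_t(u)$ is Hölder continuous in $L^1$. Replacing $\eta_{t-j}$ by an independent copy changes $X_t(u)$ in $L^1$ by an amount that decays geometrically in $j$, uniformly in $u$. The variance matrix of $X_t(u)$ is non-singular.

**Corollary 2.** *Let Assumption 3 hold. In Example 1, suppose that $\sum_i\max(|\alpha_{1i}|,|\alpha_{2i}|)<1$ on $\Theta$. In Examples 2–3, suppose that $X_t(u)\ge0$, and that on $\Theta$ all coefficients are positive and $\sum_i\alpha_i<1$. Then Assumptions 1–2 hold, with $\tilde\theta_t$ the rolling-window maximum likelihood estimator. Hence Theorems 1–3 apply, and Theorem 4 applies if $G$ does not depend on $u$.*

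### 4.3 Comparison with local polynomial estimators

In the model $Y_t=\theta_t+\varepsilon_t$, an unconstrained local polynomial estimator of any order, kernel and non-random bandwidth is linear in the data. A filter that knows the signal to be a Markov chain can beat linear filters (Wonham, 1964). Our estimator does so without this knowledge.

**Corollary 3.** *In this model, let $\Theta=[-1,1]$ and $\theta_t=D\tau^{-1/2}\xi(t/\tau)$, where $D\ge2$, $n^\gamma\le\tau\le n^{1-\gamma}$, and $\xi$ is the stationary $\pm1$ Markov chain with switching rate one. Every linear real-time estimator has Bayes risk at least $\{2\sqrt{1+D^2}-2+o(1)\}N$. The Bayes risk of $\hat\theta$ is at most $\{4\log D+6+o(1)\}N$.*

## A Appendix

We write $\mathrm{Ent}$ for Shannon entropy and $|v|_H^2=v^\top Hv$. The *cost* of an outcome in the construction of $Q_n$ is minus the logarithm of its probability. Standard facts about entropy are in Cover and Thomas (2006). We use repeatedly the identity
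$$\int\mathrm{KL}(P_\theta\|P)\,d\Pi=\mathcal I(\Pi)+\mathrm{KL}(P_\Pi\|P).\tag{6}$$

### A.1 Auxiliary results

**Lemma A.1.** *Let $p(\vartheta)$ be a family of densities with information $I(\vartheta)$, and with $\Lambda$ and $M$ as in Assumption 1. Let $\hat p$ be a density with $|\log\{p(\vartheta)/\hat p\}|\le C\Lambda$ for all $\vartheta$. Then $\kappa(\vartheta)=\mathrm{KL}(p(\vartheta)\|\hat p)$ satisfies*
$$|\sqrt{\kappa(\vartheta)}-\sqrt{\kappa(\vartheta')}|\le C\sqrt M\,|\vartheta-\vartheta'|,\qquad|\nabla^2\kappa-I|\le C\sqrt{M\kappa}.$$
*Also, $I$ is Lipschitz with constant $CM$.*

**Proof.** Put $g=\log(p/\hat p)$. The fifth moment bound justifies differentiation under the integral, and gives
$$\nabla\kappa=\int\dot\ell\,g\,p,\qquad\nabla^2\kappa=I+\int(\ddot\ell+\dot\ell\dot\ell^\top)g\,p.$$
We have $g^2\le C(1+|g|)(g-1+e^{-g})$ and $\int(g-1+e^{-g})p=\kappa$. By Cauchy–Schwarz,
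$$\int\Lambda^2|g|\,p\le C\Big\{\kappa\int\Lambda^4(1+|g|)p\Big\}^{1/2}\le C\sqrt{M\kappa}.$$
This bounds both $\nabla\kappa$ and $\nabla^2\kappa-I$. Finally, $|\nabla I|\le C\int\Lambda^3p$. ∎

The lemma applies when $\hat p$ is any mixture of the densities $p(\vartheta)$. It also applies to averages over a window, by treating $B^{-1}p_s(y;\vartheta)$ as a density in $(s,y)$. We record two consequences. By the chain rule,
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le C\|\theta-\theta'\|^2.\tag{7}$$
For mixtures $\hat p_s$, any $\vartheta_s,\vartheta'_s\in\Theta$, and sums over a window of $B$ dates,
$$\frac1B\sum_s\mathrm{KL}(p_s(\vartheta_s)\|\hat p_s)\le\frac{1+B^{-1}}B\sum_s\mathrm{KL}(p_s(\vartheta_s')\|\hat p_s)+C\sum_sM_s|\vartheta_s-\vartheta_s'|^2.\tag{8}$$

**Lemma A.2.** *(i) Put $G_t=\mathcal G_t(\theta_t)$ and $G_t^+=\mathcal G_{t+B}(\theta_t)$. The failure probabilities of these events, summed over $t$, are at most $C\{1+B^3V(\theta)\}$.*

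*(ii) Let $\theta\sim\Pi$, and let $O$ be a countably-valued random variable on the same space. Suppose $Q\ge\sum_o\mathsf w(o)\delta_{\phi(o)}$ for weights $\mathsf w(o)$ and paths $\phi(o)$. Writing $\Pr(\cdot)$ for the probability function of $O$,*
$$\mathrm{KL}(P_\Pi\|P_Q)\le E\log\frac{\Pr(O)}{\mathsf w(O)}+CE\|\theta-\phi(O)\|^2.$$

**Proof.** (i) Obtain $\theta'$ by setting the path equal to $\theta_t$ on the relevant window. Squared Hellinger distance is at most $\mathrm{KL}$, so every event $F$ satisfies $P_\theta(F)\le2P_{\theta'}(F)+2\mathrm{KL}(P_\theta\|P_{\theta'})$. Now use Assumption 2, (7), and
$$\sum_t\sum_{|s-t|\le B}|\theta_s-\theta_t|^2\le2B^3V(\theta).\tag{9}$$

(ii) By the log-sum inequality, the left side is at most $E\log\{\Pr(O)/\mathsf w(O)\}+E\,\mathrm{KL}(P_{\Pi(\cdot|O)}\|P_{\phi(O)})$. Apply convexity and (7). ∎

For a block $w$, write $\mathrm v(w)=\sqrt\nu\sum_s|w_s-w_{s-1}|$ for its rescaled variation.

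**Lemma A.3.** *The constants below depend only on $m$ and $d$.*

*(i) For every sequence $x$ there are steps $z_1,\dots,z_k$ with $\|c_i-(x^{(i)}-w_i)\|\le C$ for all $i$. Their total cost is at most $C\log(2+\|x^{(1)}\|)+C\sum_{i\ge2}\log(2+\omega_i)$.*

*(ii) For every $w\in\mathcal P^\perp$ there is a shape $a$ with $-\log\Upsilon(a)+\|w-a^\nu\|^2\le C\{1+\mathrm v(w)\}^{3/4}$.*

*(iii) For each $S$ there is a finite set of shapes, not depending on $\nu$, whose block versions approximate every $w\in\mathcal P^\perp$ with $\mathrm v(w)\le S$ to within distance one.*

**Proof.** (i) Let $P_i=x^{(i)}-w_i$, and obtain $z_i$ by rounding $P_i-\mathsf Sc_{i-1}$. By equivalence of norms on polynomials, $\mathsf S$ is bounded uniformly in $\nu$. Both $P_{i-1}$ and $P_i$ lie within $\omega_i$ of the joint fit to the two blocks. Hence $\|z_i\|\le C(1+\omega_i)$ for $i\ge2$.

(ii) Let $r=\lceil\{1+\mathrm v(w)\}^{1/3}\rceil$ and $f_s=\sqrt\nu\,w_s$. Since $f$ sums to zero, $|f_s|\le r^3$. Start a new step whenever $f$ has moved by more than $r$ since the start of the current step. This creates at most $r^2$ break points.

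Round the values to integers, and move each break point up to a multiple of $r^{-6}$. The move affects a fraction at most $r^{-4}$ of the dates. Since $\mathsf R$ is a contraction, $\|w-a^\nu\|^2\le Cr^2$. Counting shapes gives $-\log\Upsilon(a)\le Cr^2\log(r+1)$.

(iii) Use the same construction with threshold $1/4$ and sufficiently fine fixed grids. ∎

Let $\mathsf N_H(x)$ be the Gaussian law on blocks with mean $x$ and independent dates, each with variance $H^{-1}$. Consider finitely many blocks $\delta(a)$ and a law $\mu$ on their labels. Then
$$\mathrm{KL}\Big(\mathsf N_H(0)\,\Big\|\sum_a\mu(a)\mathsf N_H(\delta(a))\Big)=-E\log\sum_a\mu(a)e^{\zeta_a-\Gamma_{aa}/2}=:\Phi(\Gamma,\mu),$$
where $\Gamma_{aa'}=\sum_s\delta_s(a)^\top H\delta_s(a')$ and $\zeta$ is centred normal with variance $\Gamma$. The map $z\mapsto\log\sum_a\mu(a)e^{z_a}$ is 1-Lipschitz in the maximum norm. So $\Phi$ is uniformly continuous in $\Gamma$ on bounded sets, uniformly in $\mu$.

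**Lemma A.4.** *Consider a block of $\nu$ dates, with $n^\gamma\le\nu=o(n)$ for some $\gamma>0$. Suppose that $V(\theta)=O(1)$ and that the oscillation of $\theta$ on the block tends to zero. Let $H$ be the value of $H(\theta_t,t/n)$ at its first date. For $a$ in a fixed finite set, suppose that $\theta_s+\delta_s(a)\in\Theta$ and $\sqrt\nu\max_s|\delta_s(a)|+\mathrm v(\delta(a))=O(1)$. Then, along every such sequence and uniformly in $\mu$,*
$$-E_\theta\log\sum_a\mu(a)\prod_s\frac{p_s(Y_s;\theta_s+\delta_s(a))}{p_s(Y_s;\theta_s)}-\Phi(\Gamma,\mu)\to0.$$

**Proof.** We first show that
$$\sum_s\delta_s(a)^\top I_s(\theta_s)\delta_s(a')-\Gamma_{aa'}\to0\quad\text{in }L^1.\tag{10}$$
Cut the block into windows of length $B$, and freeze $\delta$ and $\theta$ at the end of each. Freezing $\delta$ and dropping the incomplete window give an error $O(B/\nu)$. Freezing $\theta$ gives $o(1)$, because $I_s$ is Lipschitz.

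On $G_t$, the window average of $I_s(\theta_t)$ is $H+o(1)$. By Lemma A.2(i), the average failure probability over the windows is $O(B^4/\nu)=o(1)$. The moment bound on $M_s$ and Cauchy–Schwarz now give (10).

With derivatives evaluated at $(Y_s,\theta_s)$, the logarithm of the product equals
$$\sum_s\delta_s^\top\dot\ell_s-\frac12\sum_s\delta_s^\top I_s\delta_s+\frac12\sum_s\delta_s^\top(\ddot\ell_s+I_s)\delta_s+O\Big(\nu^{-3/2}\sum_s\Lambda_s(Y_s)\Big).$$
The third term is a martingale with variance $O(1/\nu)$, and the fourth vanishes in $L^1$. The first is an $L^2$-bounded martingale whose third absolute moments sum to $O(\nu^{-1/2})$.

Pass to a subsequence along which $\Gamma$ and $\mu$ converge. By (10) and the martingale central limit theorem, the first term converges to $\zeta$, jointly in $a$. The Lipschitz property and uniform integrability complete the proof. ∎

### A.2 Proofs of results in Section 3

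**Proof of Theorem 1.** Write $H_t=H(\theta_t,t/n)$. We may take $n$ large.

*Upper bound.* We claim that on $G_t$,
$$|\hat\theta^Q_t-\theta_t|^2_{H_t}\le(2+C\sqrt\rho)K_t(\theta_t).\tag{11}$$
Both points lie in the convex set $U_t$, whose diameter is at most $2\rho$. So (11) is immediate if $K_t(\theta_t)>\rho$.

Otherwise, Lemma A.1 gives $K_t\le C\rho$ and $\nabla^2K_t=H_t+O(\sqrt\rho)$ throughout $U_t$. Expand $K_t(\theta_t)$ around the minimiser $\hat\theta_t^Q$. The constant and linear terms are non-negative, and (11) follows.

Apply (8) to replace $\theta_t$ by $\theta_s$ in $K_t(\theta_t)$, and sum over $t$. Each $s$ lies in at most $B$ windows, and
$$E_\theta\sum_s\mathrm{KL}(p_s(\theta_s)\|\hat p_s)=\mathrm{KL}(P_\theta\|P_Q).$$
The remainder from (8) contributes at most $CB^3V(\theta)$, by (9). The loss is bounded on the first $B$ dates and on $G_t^c$. Lemma A.2(i) and $B=n^{o(1)}$ give (2).

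*Lower bound.* For $t\ge B$, let $\theta_t^*$ be the projection of $\check\theta_t$ on $U_t$ in the norm of $H(\tilde\theta_t,t/n)$. For $t<B$, including $t\le0$, let it be a fixed point of $\Theta$. On $G_t$,
$$|\theta_t^*-\theta_t|\le2\rho,\qquad|\theta_t^*-\theta_t|_{H_t}^2\le\{1+o(1)\}|\check\theta_t-\theta_t|_{H_t}^2.$$

For each $j=1,\dots,B$, the densities $p_s(\theta^*_{s-j})$ and the covariate kernels define a law for the data that does not depend on $\theta$. Apply (6) to each law, average over $j$, and use (8) and (9). With $\theta\sim\Pi$, this gives
$$\mathcal I(\Pi)\le(1+B^{-1})\sum_{t=B}^{n-B}E\kappa_t(\theta_t)+CB+CB^3EV(\theta),$$
where
$$\kappa_t(\vartheta)=\frac1B\sum_{s=t+1}^{t+B}\mathrm{KL}(p_s(\vartheta)\|p_s(\theta_t^*)).$$
The function $\kappa_t$ and its gradient vanish at $\theta_t^*$. On $G_t\cap G_t^+$, Lemma A.1 therefore gives $\kappa_t(\theta_t)\le\{\frac12+o(1)\}|\theta_t^*-\theta_t|^2_{H_t}$.

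On the complement $F_t$ of this event, we use $\kappa_t\le C\bar M_t$, where $\bar M_t$ is the average of $M_s$ over the window. Since all moments are bounded, $E[\bar M_t1_{F_t}]\le n^{\eta/2}P(F_t)+C_\eta/n$. Lemma A.2(i) yields (3). ∎

**Proof of Theorem 2.** Fix $L$, let $\nu=L\tau$, and apply Definition 1(iii) with $\epsilon=1$. In this proof $C$ does not depend on $L$.

Shapes are dense in $L^2$. So there is a measurable map $\alpha$ from $L^2$ to a finite set of shapes such that $\sum_rE\|W_1^r-\alpha(W_1^r)\|^2\le1$. The sequence $\Xi_i=(\alpha(W_i^r))_{r\le\bar r}$ is stationary and finite-valued.

Its conditional entropy given a finite past decreases to its entropy rate. Take a Markov approximation of high order, and replace its probabilities by positive rationals that are at least half as large. The resulting chain $\mathsf M$ satisfies, for large $k$,
$$\mathrm{KL}\big(\text{law of }\Xi_1,\dots,\Xi_k\,\big\|\,\mathsf M\big)\le k.\tag{12}$$

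Let $r_j$ attain the minimum in Definition 1(iii) on segment $j$, and let $z$ be given by Lemma A.3(i). Put $O=(z,r_1,\dots,r_J,\Xi_1,\dots,\Xi_k)$. This describes an outcome in the construction of $Q_n$: the chain is $\mathsf M$, segment $j$ reads coordinate $r_j$ of the state, and no block is overwritten. Let $\phi(O)$ be the resulting path and $\mathsf w(O)$ the probability of the outcome.

Projection on $\Theta$ is a contraction, and $\|w_i-a^\nu\|\le\|\bar w_i-a\|+o(1)$ for each fixed shape $a$. Hence $E\|\theta-\phi(O)\|^2\le Ck$.

Only finitely many specifications occur, so the specification and $\nu$ cost $O(\log n)=o(k)$. The decisions not to overwrite cost $k\log2$. By Definition 1(i)–(ii) and Jensen's inequality, the expected cost of $z$ is at most $Ck\log L$.

Since $\Pr(O)\le\Pr(\Xi_1,\dots,\Xi_k)$, Lemma A.2(ii) and (12) give
$$\mathrm{KL}(P_{\Pi_n}\|P_{Q_n})\le Ck\log L.$$
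Now $k\sim N/L$ and $L$ is arbitrary, so the left side is $o(N)$. With $L=2$, (6) and (7) also give
$$\mathcal I(\Pi_n)\le-E\log\mathsf w(O)+CE\|\theta-\phi(O)\|^2=O(N).$$
By Definition 1(i), the remainders in Theorem 1 are $o(N)$. Integrating (2) and using (3) and (6) proves (5).

For (4), replace the weight $H_t$ by the $\mathcal F_t$-measurable matrix $\tilde H_t=H(\tilde\theta_t,t/n)$. By Lemma A.2(i), this changes the Bayes risk of any $\Theta$-valued estimator by a factor $1+o(1)$ and a term $o(N)$. The modified risk is therefore at most $2\mathcal I(\Pi_n)+o(N)$ for $\hat\theta$, and at least $2\mathcal I(\Pi_n)-o(N)$ for $\theta^\Pi$. The difference between the two equals $\sum_tE|\hat\theta_t-\theta_t^\Pi|^2_{\tilde H_t}$. ∎

**Proof of Theorem 3.** Put $N=n^{1/(2m+1)}$ and $\mathcal W=\mathcal W(m,q,A)$. Curves in $\mathcal W$ have uniformly bounded variation, and they are uniformly Lipschitz if $m\ge2$. In particular, $V(\theta)\le C$.

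Fix $L\ge2$ and let $\nu=\lceil Ln/N\rceil$, so that $k\sim N/L$. The constant $C$ does not depend on $L$. Inequalities hold for large $n$ given $L$, uniformly in $\theta\in\mathcal W$.

*Step 1: regular blocks.* Extend $\theta$ beyond $1$ with $\theta^{(m)}=0$, and put
$$\beta_i=\sqrt\nu\,(\nu/n)^{m-1}\int_{(i-1)\nu/n}^{i\nu/n}|\theta^{(m)}|.$$
Then $k^{-1}\sum_i\beta_i\le CL^{m+1/2}$. Taylor's formula gives $\mathrm v(w_i)\le C\beta_i$ and $\omega_i\le C(\beta_{i-1}+\beta_i)$.

Call a block *exceptional* if it is the last one, if $\beta_i>S$, or if $\int|\theta^{(m)}|>J^{-1/2}$ over its segment. Call the other blocks *regular*. The fraction of exceptional blocks is at most $CL^{m+1/2}/S+AJ^{-1/2}+o(1)$. By Hölder's inequality, we can fix $S$ so that for all large $J$,
$$\sum_{i\text{ exceptional}}(1+\beta_i)^{3/4}\le k.\tag{13}$$

By Lemma A.3(iii), there is a finite set $\mathcal A$ of shapes such that each regular block has a label $a_i\in\mathcal A$ with $\|w_i-a_i^\nu\|\le1$. Let $\hat\mu_j$ be the empirical law of the $k_j$ labels in segment $j$. Choose a law $\mu_j\ge\hat\mu_j/2$ whose masses are multiples of $1/(2|\mathcal A|)$. One of finitely many specifications, each with i.i.d. uniform states, produces independent shapes with law $\mu_j$ on segment $j$.

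*Step 2: reshuffled paths.* Let $\sigma$ permute the regular blocks within each segment. Rearrange $\theta^{(m)}$ accordingly, and integrate $m$ times from the original initial values. Call the result $\theta^\sigma$.

The integral of the $m$th derivative over each segment is unchanged, so $\|\theta^\sigma-\theta\|_\infty\le2J^{-1/2}$ on $[0,1]$. Let $\Theta_0$ contain the ball of radius $r_0$ around $\vartheta_0$, and put $\epsilon=2J^{-1/2}/r_0$. By convexity,
$$\psi^\sigma=(1-\epsilon)\theta^\sigma+\epsilon\vartheta_0\in\mathcal W.$$
The residuals of $\psi^\sigma$ are $(1-\epsilon)w_{\sigma(i)}$. Let $\Pi$ be the law of $\psi^\sigma$ when $\sigma$ is uniform.

Let $\psi$ be either $\theta$ or one of the $\psi^\sigma$. Let $b=b(\psi)$ record the steps from Lemma A.3(i), the decision to overwrite exactly the exceptional blocks, and the shapes for those blocks from Lemma A.3(ii). By (13) and Jensen's inequality, the cost of $b$, $\nu$ and the specification together is at most $Ck\log L$. Let $Q_b$ be $Q_n$ conditioned on these three.

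*Step 3: reshuffling hardly changes the prediction loss.* Let $H^j$ be the value of $H(\theta_t,t/n)$ at the start of segment $j$, and define
$$F(\theta)=\sum_j\ \sum_{i\text{ regular in }j}\mathrm{KL}\Big(\mathsf N_{H^j}(w_i)\,\Big\|\sum_a\mu_j(a)\mathsf N_{H^j}(a^\nu)\Big).$$
We claim that, if $J$ is large enough, every $\psi$ as above satisfies
$$\big|\mathrm{KL}(P_\psi\|P_{Q_{b(\psi)}})-F(\theta)\big|\le Ck.\tag{14}$$

Under $Q_b$ the blocks are independent, so the relative entropy is a sum over blocks. The exceptional blocks contribute between $0$ and $Ck$, by Lemmas A.1 and A.3 and (13).

Consider a regular block of $\psi$, with polynomial part $P$ and residual $w$. The perturbations $\delta(a)=c_i-P+a^\nu-w$ satisfy the conditions of Lemma A.4, and the projection on $\Theta$ is inactive. The component $c_i-P$ is orthogonal to the others, so it adds $\frac12\sum_s|(c_i-P)_s|_H^2\le C$ to $\Phi$.

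It remains to replace $(1-\epsilon)w_{\sigma(i)}$ by $w_{\sigma(i)}$, and the information matrix of the block by $H^j$. On a segment with regular blocks, $\theta$ oscillates by at most $CJ^{-1/2}$. With $S$ and $\mathcal A$ fixed, both replacements therefore change $\Gamma$ by an amount that vanishes as $J\to\infty$.

Fix $J$ so that $\Phi$ changes by at most one, and so that $\epsilon\|w_i\|\le1$ on regular blocks. The sum defining $F$ is invariant under $\sigma$, and (14) follows. In particular,
$$\mathrm{KL}(P_\theta\|P_{Q_n})\le F(\theta)+Ck\log L.\tag{15}$$

*Step 4: the matching lower bound.* Under $\Pi$, the variable $b$ is a function of the path. So $\mathcal I(\Pi)$ is at least the conditional mutual information given $b$. By (6) and (14),
$$\mathcal I(\Pi)\ge F(\theta)-Ck-E\,\mathrm{KL}(P_{\Pi(\cdot|b)}\|P_{Q_b}).$$
Apply Lemma A.2(ii) conditionally on $b$, with $O$ the sequence of permuted labels. The squared approximation error is at most $Ck$, and $\mu_j\ge\hat\mu_j/2$. The last expectation is therefore at most
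$$\sum_jk_j\mathrm{Ent}(\hat\mu_j)-\mathrm{Ent}(O\mid b)+Ck.$$
The sequence $O$ is uniform on a product of type classes, so
$$\mathrm{Ent}(O)\ge\sum_jk_j\mathrm{Ent}(\hat\mu_j)-J|\mathcal A|\log(k+1).$$
Also, $\mathrm{Ent}(O\mid b)\ge\mathrm{Ent}(O)-\mathrm{Ent}(b)$, and $\mathrm{Ent}(b)$ is at most the expected cost of $b$. Hence $\mathcal I(\Pi)\ge F(\theta)-Ck\log L$.

Since $\Pi$ is supported on $\mathcal W$, this bound, (15) and Theorem 1 give
$$\sup_{\mathcal W}R_n(\hat\theta,\theta)\le\{1+o(1)\}R_n^*+CN\frac{\log L}L+o(N).\tag{16}$$

*Step 5: the order of $R_n^*$.* Take $L=2$. The terms of $F$ are bounded, so (2) and (15) give $R_n^*=O(N)$.

For the converse, add to $\vartheta_0$ on each complete block a fixed smooth bump, multiplied by $c\nu^{-1/2}$ and by an independent sign. For small $c$, these curves lie in $\mathcal W$. By Lemma A.4, the information per block tends to a positive constant, so (3) gives $R_n^*\ge c'N$.

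Dividing (16) by $R_n^*$ and letting $L\to\infty$ completes the proof. ∎

**Proof of Theorem 4.** We keep the notation of the previous proof. Define $y$ by
$$y^{2m+1}=\frac{(2m+1)A^2n}{2m\pi^{2m}T}.$$
The claim is that $R_n^*\sim2mTy$.

*Upper bound.* On segment $j$, let $\bar{\mathsf N}$ be the average of $\mathsf N_{H^j}(w_i)$ over the regular blocks. As in Lemma A.2(ii), its relative entropy from $\sum_a\mu_j(a)\mathsf N_{H^j}(a^\nu)$ is at most $C$. By (6), for any laws $\mathsf G_j$,
$$F(\theta)\le\sum_j\ \sum_{i\text{ regular in }j}\mathrm{KL}(\mathsf N_{H^j}(w_i)\|\mathsf G_j)+Ck.$$

Let $\Delta$ denote differencing within a block, and let $\varrho_1\le\varrho_2\le\cdots$ be the non-zero eigenvalues of the form $\|\Delta^mw\|^2$ on $\mathbb R^\nu$. Repeated summation gives $\varrho_1\ge c\nu^{-2m}$. The periodic version of the form exceeds it by a form of rank $m$. Interlacing therefore gives $\varrho_l\ge\{2\sin(\pi\lfloor l/2\rfloor/\nu)\}^{2m}$, and so
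$$\liminf_n\nu^{2m}\varrho_l\ge\{\pi(l-1)\}^{2m}.$$

Put $\varkappa=\{n/(\pi y)\}^{2m}$ and $\chi(z)=z-1-\log z$. For each eigenvalue $h$ of $H^j$, counted with multiplicity, let $z_{lh}=\min(1,\varkappa\varrho_l/h)$. Take $\mathsf G_j$ to be centred Gaussian, with variance $1/(hz_{lh})$ in the corresponding product direction and variance $1/h$ in the polynomial directions. Then
$$2\,\mathrm{KL}(\mathsf N_{H^j}(w)\|\mathsf G_j)\le\sum_{l,h}\chi(z_{lh})+\varkappa\|\Delta^mw\|^2.$$
The function $\chi$ decreases on $(0,1]$, and $\int_0^1\chi(x^{2m})\,dx=4m^2/(2m+1)$. Treating $l=1$ separately, we obtain
$$\sum_{l,h}\chi(z_{lh})\le\frac{4m^2}{2m+1}\,\frac{Ty\nu}n+C\log L.$$
Write each $m$th difference as an integral of $\theta^{(m)}$ over a cube of side $1/n$. Jensen's inequality then gives $\sum_i\|\Delta^mw_i\|^2\le n^{1-2m}A^2$. Thus
$$2F(\theta)\le\frac{4m^2}{2m+1}Ty+\frac{nA^2}{(\pi y)^{2m}}+Ck\log L=2mTy+Ck\log L.$$
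Use (15) and (2), and let $L\to\infty$.

*Lower bound.* Fix $\epsilon\in(0,1)$ and an interior point $\vartheta_0$ of $\Theta_0$. Let $(h,u_h)$ run over orthonormal eigenpairs of $H(\vartheta_0)$. Put $T_0=\sum_hh^{1/(2m)}$ and $\bar y=(1-\epsilon)\lim_ny\nu/n$, which is proportional to $L$.

Let $e_l$ be the $L^2$-orthonormal eigenfunctions of the form $\int_0^1|f^{(m)}|^2$, on functions whose derivatives of order less than $m$ vanish at both endpoints. By Weyl's law, the eigenvalues are asymptotic to $(\pi l)^{2m}$. On each complete block, with $v\in[0,1]$ the position in the block, set
$$\theta=\vartheta_0+\nu^{-1/2}\sum_h\ \sum_{l<\bar yh^{1/(2m)}}\zeta_{lh}e_l(v)u_h .$$
The $\zeta_{lh}$ are centred normal with variance $(\bar y/l)^{2m}-1/h$, and are independent within and across blocks. On an incomplete block, set $\theta=\vartheta_0$.

In the Gaussian experiment, twice the information per block converges to
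$$\sum_{h,l}2m\log(\bar yh^{1/(2m)}/l),$$
which is asymptotic to $2mT_0\bar y$ as $L\to\infty$. Similarly, as $n\to\infty$ and then $L\to\infty$,
$$E\|\theta^{(m)}\|_2^2\sim\frac1\nu\Big(\frac n\nu\Big)^{2m}\frac{2m\,\pi^{2m}}{2m+1}\,T_0\bar y^{2m+1}\to(1-\epsilon)^{2m+1}\frac{T_0}TA^2<A^2 .$$

Fix a large $L$, and replace each $\zeta_{lh}$ by its conditional mean given a fine finite partition. This does not increase the variances, and it changes the information by at most one per block. Lemma A.4 now applies to the resulting law $\Pi$.

By Hoeffding's inequality, $\Pi(\mathcal W^c)\le e^{-ck}$. We may restrict attention to uniformly bounded estimators, since replacing a very distant estimate by $\vartheta_0$ reduces the loss. Paths outside $\mathcal W$ then contribute $O(ne^{-ck})$ to the Bayes risk. By (3), after letting $L\to\infty$,
$$\liminf_nR_n^*/y\ge2m(1-\epsilon)T_0.$$
Let $\epsilon\to0$ and $T_0\to T$. ∎

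### A.3 Proofs of results in Section 4

**Proof of Lemma 1.** (a) Choose $m$ with $2m\gamma>1$. The trend contributes $O\{\nu(\nu/n)^{2m}\}=o(1)$ to the squared residuals. The expected sum of squared one-step increments is $O(n^{-1}+N\tau^{-\gamma})$, which gives part (i) of Definition 1. Stationarity of the increments gives $E|\xi(h)-\xi(0)|^2\le C(1+h^2)$. So $E\omega_i^2\le CL^3$, which is (ii).

For (iii), take $J=\bar r=1$. Let $W_i$ be the residual in $L^2$ of $v\mapsto\sqrt L\,\xi(L(i-1+v))$ from polynomials of degree less than $m$. It is a fixed function of the increments on block $i$, so the sequence is stationary. Mean-square continuity gives $E\|\bar w_i-W_i\|^2\to0$, uniformly in $i$.

(b) By self-similarity, $\xi(t/n)=d_n\tau^{-1/2}\xi_n(t/\tau)$, where $d_n\to1$ and $\xi_n$ has the law of $\xi$. Take $m=r+1$. Up to a polynomial of degree $r$, the process $\xi_n$ on a block is the $r$-fold integral of the increments of the base process on that block. So (ii) and (iii) follow as in (a). For (i), the expected sum is $O(n^{1-2\min(s,1)})$, and $1-2\min(s,1)<1/(2s+1)$.

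(c) Take $m=1$. Parts (i) and (ii) follow from the Itô isometry. Let $\Sigma_1,\dots,\Sigma_{\bar r}$ be a fine net of the possible values of $\Sigma$. Let $W_i^r$ be $\Sigma_r$ times the residual of the rescaled Brownian motion on block $i$. On each segment, select the point of the net nearest to the value of $\Sigma$ at its start. The Itô isometry and the mean-square continuity of $\Sigma$ give (iii) when $J$ is large and the net is fine. ∎

**Proof of Corollary 1.** By Theorem 2, it suffices to show that the optimal risk is at least $cN$. Take $L=2$. Let $W_i$ be as in the proof of Lemma 1, using the matrix $\Sigma(0)$ in case (c).

In each case $W_1$ is non-degenerate. The two-sided extension of $(W_i)$ has a trivial remote past, because it is mixing, i.i.d., or a causal function of Brownian increments. Choose a half-space of $L^2$ whose boundary has probability zero and whose probability is strictly between zero and one. The indicators that $W_i$ lies in it have an entropy rate $\mathsf h>0$. Otherwise they would be measurable with respect to the remote past.

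As $n\to\infty$ and then $\delta\to0$, the probability that $x_{n,t}\in\Theta$ for all $t\le\delta n$ tends to one. Hence the residuals of $\theta$ approximate the $W_i$ in probability, on average over $i\le\delta k$.

Suppose the optimal risk is $o(N)$ along a subsequence. The residuals of a nearly optimal estimator then recover the first $\delta k$ indicators, with an expected error frequency that vanishes with $\delta$. For a small fixed $\delta$, Fano's inequality gives $\mathcal I(\Pi_n)\ge\delta k\mathsf h/2$. This contradicts (3). ∎

**Proof of Corollary 2.** Differentiating the log-densities shows that we can take $M_t=C|\tilde X_t|^{10}$ in Examples 1 and 3. In Example 2, the ratios $\tilde X_t/(\vartheta^\top\tilde X_t)$ are bounded, so $M_t$ can be taken constant.

In Example 3, represent $Y_t$ as an independent unit Poisson process evaluated at $\lambda_t$. In all three examples, two solutions driven by the same shock at date $t$ then satisfy $E|Y_t-Y_t'|\le E|\lambda_t-\lambda_t'|$. The coefficient restrictions give bounded first moments and geometric forgetting in $L^1$, uniformly over paths.

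In Examples 1 and 3, the conditional $L^r$ norm of $Y_t$ is at most $(1+\epsilon)|\lambda_t|+C_{r,\epsilon}$. So all moments are bounded, and Assumption 1 holds.

Now let the parameter equal $\vartheta$ on a window ending at $t$. Let $f_s$ be any of the following: $M_s$, an entry of $I_s(\vartheta)$, a difference $\ell_s(Y_s;\vartheta)-\ell_s(Y_s;\vartheta')$, or a bound for the score. For the last of these we take $C(|Y_s|+|\tilde X_s|)^2$ in Examples 1 and 3, and $C\{1+Y_s/(\vartheta^\top\tilde X_s)\}$ in Example 2.

Each $f_s$ has bounded moments of all orders. Each is also locally Lipschitz in $(Y_s,\tilde X_s)$, with a polynomially growing constant. By truncation and Hölder's inequality, changing its arguments by $\epsilon$ in $L^1$ changes $f_s$ by $O(\epsilon^{c_r})$ in $L^r$, for some $c_r>0$.

The effect of a remote shock on $f_s$ therefore decays geometrically in every $L^r$. Decompose $f_s-Ef_s$ into martingale differences, as in Wu (2005). Burkholder's inequality gives
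$$\Big\|\frac1B\sum_s(f_s-Ef_s)\Big\|_{L^r}\le C_rB^{-1/2}.$$
The same coupling shows that $B^{-1}\sum_sEf_s$ approaches its value in the stationary model at $(\vartheta,t/n)$, uniformly as $B\to\infty$ and $B/n\to0$. It also shows that these stationary values are continuous in $(\vartheta,\vartheta',u)$. Let $H$ be the stationary mean of $I_s$.

No non-zero linear combination of the stationary regressors vanishes. To see this, condition on the covariate process and eliminate the lags one at a time, starting with the most recent. Then use the non-singular variance of $X_t(u)$. Thus $H$ is positive definite, and the stationary expected log-likelihood has a unique maximum. By compactness, the maximum is uniformly well separated.

Apply Markov's inequality on a finite net of $\Theta$, and use the score bound between the points of the net. For each fixed $\rho$ and $r$, we obtain $P_\theta(\mathcal G_t(\vartheta)^c)\le C_{\rho,r}B^{-r}$ once $B$ and $n/B$ are large. With $\rho=1/j$ and $B=\lceil n^{1/j}\rceil$ for a fixed $j\ge2$, this is at most $1/n$ for large $n$. Letting $j$ increase slowly with $n$ gives Assumption 2. ∎

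**Proof of Corollary 3.** The risk of a linear estimator depends only on the second moments of the path. These are the moments of an AR(1) process with variance $D^2/\tau$ and coefficient $\varphi=e^{-2/\tau}$. The mean squared error at each date is therefore at least the steady-state Kalman variance $\varsigma$, which solves
$$\frac{\varsigma}{1-\varsigma}=\varphi^2\varsigma+(1-\varphi^2)\frac{D^2}\tau.$$
Solving this equation gives $\tau\varsigma\to2\sqrt{1+D^2}-2$.

For the second claim, the model is a special case of Example 1 and the path is covered by Lemma 1(a). Let $O$ record $\xi$ on a grid of mesh $D^{-2}$, and let $\phi(O)$ be the corresponding step path. The probability of a switch within one grid interval is at most $D^{-2}$. Hence
$$\mathrm{Ent}(O)\le N(2\log D+1)+O(1),\qquad E\|\theta-\phi(O)\|^2\le4N.$$
Apply (6) with $P=\sum_o\Pr(o)P_{\phi(o)}$. In this model it gives
$$\mathcal I(\Pi_n)\le\mathrm{Ent}(O)+\tfrac12E\|\theta-\phi(O)\|^2.$$
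The result follows from (5). ∎
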